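# The emulation bound on the waiting time of event-triggered controllers is sharp, even among linear loops that are stable at every sampling period

Claude

*Autonomous unpublished manuscript*

**Abstract.** Abdelrahim, Postoyan, Daafouz and Nešić stabilize a plant by output feedback with an event-triggering condition that is suspended for a time $T$ after each transmission. They require $T<\mathcal T(\gamma,L)$, an estimate of the maximum allowable sampling period computed from an $\mathcal L_2$-gain $\gamma$ and a growth rate $L$. We show that this estimate cannot in general be replaced by a better one, or by the true maximum allowable sampling period. For all $\gamma>L\ge0$, $T>\mathcal T(\gamma,L)$ and $h>0$, we construct a multi-output linear loop that satisfies their assumptions with these constants. It is exponentially stable for every constant sampling period and for all sampling sequences with intervals at most $h$. Nevertheless, it has an exponentially growing solution under their triggering rule. The loop, its order and its triggering threshold depend on the given data. The result extends to state feedback when $L>0$. We also give a second-order example in which a waiting time below the true maximum allowable sampling period causes divergence from every nonzero initial plant state.

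## I. Introduction

Event-triggered control saves communication by transmitting a measurement only when the previous one has become too inaccurate [2]. With output feedback, the usual relative threshold can generate infinitely many transmissions in finite time [3]. A common remedy is to wait for a fixed time $T$ after each transmission before testing the threshold again. Abdelrahim, Postoyan, Daafouz and Nešić [1] proved that this preserves asymptotic stability when $T<\mathcal T(\gamma,L)$. Here $\mathcal T(\gamma,L)$ is the estimate of the *maximum allowable sampling period* (MASP) obtained in [4]. Bounds of the same type underlie the later designs of [5], [6].

The estimate can be far below the true MASP, and much sharper tests exist for linear systems [7]. This suggests an improvement of [1]: keep the triggering condition, and take $T$ from a sharper analysis of the time-triggered loop. Waiting would then be safe because it is safe under time-triggering, and the rest of each interval would be safe because the error is below the threshold.

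In this paper, we prove that this reasoning fails, and that it can fail as soon as $T$ exceeds $\mathcal T(\gamma,L)$. Fix $\gamma>L\ge0$, which is the range that arises for linear time-invariant (LTI) systems in [1], and fix any $h>0$. Consider the LTI loops that satisfy the conditions of [1], are open-loop stable, tolerate every constant sampling period, and have true MASP at least $h$. The largest waiting time that is safe for all of them is exactly $\mathcal T(\gamma,L)$. Tightening the threshold by a fixed safety factor does not change this value.

The closest earlier results are sufficient conditions. Selivanov and Fridman [8] and Borgers, Dolk and Heemels [9] obtain less conservative designs for linear systems by analysing the waiting phase and the event-triggered phase jointly. Our examples are consistent with these results, and show that separate guarantees for the two phases cannot replace a joint one. Mirkin [10] computed the exact gain of the sampling error operator, which explains the value $\mathcal T(\gamma,0)=\pi/(2\gamma)$. In contrast, our question concerns loops that periodic sampling never destabilizes. It is known that alternating between two stabilizing periods can destabilize a loop [7]. The difficulty here is to make a triggering rule with a valid gain certificate generate such a sequence, including intervals longer than $h$.

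We borrow three ideas. The quarter-wave sine is the extremal function for the gain in [10]. Building LTI systems from prescribed values at aliased frequencies is a technique from sampled-data robustness analysis [11], [12]. The link between periodic transmission patterns and invariant lines is developed in [13].

## II. Preliminaries

We write $|\cdot|$ for the Euclidean norm and its induced norm, $\|\cdot\|_\infty$ for the $H_\infty$ norm, and $j$ for the imaginary unit. A *filter* is a stable, strictly proper, real rational scalar transfer function, taken with a minimal realization. The Fourier transform of $f$ is $\tilde f(\omega):=\int f(t)\mathrm e^{-j\omega t}dt$. For $\eta>0$, $\phi_\eta$ is a smooth nonnegative function with integral one and support in $[0,\eta]$.

Given $\Theta>0$, we call $f$ *antiperiodic* if $f(t+\Theta)=-f(t)$ for all $t$. Its Fourier coefficients are
$$f[k]:=\frac1\Theta\int_0^\Theta f(t)\mathrm e^{-j\omega_kt}dt,\qquad \omega_k:=\frac{k\pi}{\Theta},$$
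where $k$ always ranges over the odd integers. A filter $F$ driven by a bounded antiperiodic input $f$ has a unique antiperiodic state response. Its output $Ff$ has coefficients $F(j\omega_k)f[k]$. If $\sum_k|\omega_k|^n|r_k|<\infty$, the function with coefficients $r_kf[k]$ is $C^n$, and its $n$-th derivative is bounded by
$$\sup|f|\,\sum_k|\omega_k|^n|r_k|.\tag{1}$$

We use the strict bounded real lemma.

**Lemma 1** ([14]). *The matrix $A$ is Hurwitz and $\|Z(sI-A)^{-1}B\|_\infty<\gamma$ if and only if some $P=P^T>0$ satisfies $A^TP+PA+Z^TZ+\gamma^{-2}PBB^TP<0$.* □

## III. Problem statement

Consider the plant $\dot x=A_px+B_pu$, $y=Cx$, with the static feedback $u=D_c\hat y$, where $\hat y$ is the last transmitted output. As in [1] for static controllers, the network-induced error is $e:=\hat y-y$. Put $B:=B_pD_c$ and $A:=A_p+BC$. We call $(A,B,C)$ a *loop*. Every triple with $CB$ square arises in this way.

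In the hybrid formalism of [15], the event-triggered implementation is
$$\begin{aligned}&\dot x=Ax+Be,\quad \dot e=-C(Ax+Be),\quad\dot\tau=1&&\text{on }\mathcal C,\\ &x^+=x,\quad e^+=0,\quad\tau^+=0&&\text{on }\mathcal D,\end{aligned}\tag{2}$$
where
$$\begin{aligned}\mathcal C&:=\{\Psi\le0\text{ or }\tau\in[0,T]\},\\ \mathcal D&:=\{\Psi=0,\ \tau\ge T\}\cup\{\Psi\ge0,\ \tau=T\},\\ \Psi(x,e)&:=\gamma^2|e|^2-\sigma\big(\varepsilon|Cx|^2+\iota|CAx|^2\big).\end{aligned}\tag{3}$$
Here $\sigma\in(0,1]$ is a safety factor and $\iota\in\{0,1\}$. The output feedback rule of [1] has $\iota=0$ and $\sigma=1$. Its state feedback rule has $\iota=1$, $C=I$ and $\sigma<1$. Since $x$ does not jump, we write $x(t)$.

We say that (2)–(3) is *globally asymptotically stable* (GAS) if it has the property concluded in [1]. That is, for some class-$\mathcal{KL}$ function $\beta$, every solution satisfies $|x(t)|\le\beta(|(x(0),e(0))|,t+n)$ at every hybrid time $(t,n)$ in its domain.

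The following notion describes loops that are very insensitive to time-triggered sampling. A loop is *$h$-tolerant* if:

1. the open-loop matrix $A-BC$ is Hurwitz;
2. the loop is exponentially stable under periodic sampling, for every period;
3. there exist $M,\alpha>0$ such that $|x(t)|\le M\mathrm e^{-\alpha t}|x(0)|$ for all transmission sequences $0=t_0<t_1<\dots$ with $t_i\to\infty$ and $t_{i+1}-t_i\le h$.

We ask whether $h$-tolerance, for large $h$, permits a longer waiting time than the one in [1].

## IV. Main results

Let $G(s):=C(sI-A)^{-1}B$.

**Assumption 1.** The matrix $A$ is Hurwitz, $|CB|\le L$, $\varepsilon>0$, and
$$\left\|\begin{pmatrix}sG(s)-CB\\ \sqrt\varepsilon\,G(s)\end{pmatrix}\right\|_\infty<\gamma.\tag{4}$$
□

We have $sG(s)-CB=CA(sI-A)^{-1}B$. By Lemma 1, the conditions that $A$ is Hurwitz and (4) holds are therefore equivalent to the matrix inequality of [1, Proposition 1], with $\mu=\gamma^2$, $\varepsilon_1=\varepsilon$ and some $\varepsilon_2>0$. Hence Assumption 1 of [1] holds globally, with $W(e)=|e|$, $H(x)=|CAx|$ and $\delta(y)=\varepsilon|y|^2$.

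Evaluating (4) at $s=0$ gives $|CB|<\gamma$, so we take $\gamma>L$ throughout. In this range the bound of [1] is
$$\mathcal T(\gamma,L)=\frac{\arccos(L/\gamma)}{\sqrt{\gamma^2-L^2}}.\tag{5}$$
Apart from the endpoint, the next statement is the result of [1].

**Proposition 1.** *Suppose that Assumption 1 holds with $\gamma>L\ge0$, and that $\iota=0$ or $C=I$. Then (2)–(3) is GAS for all $T\in(0,\mathcal T(\gamma,L)]$.* □

Our main result is the converse.

**Theorem 1.** *Let $\gamma>L\ge0$, $T>\mathcal T(\gamma,L)$, $h>0$, $\sigma\in(0,1]$ and $\iota=0$. There exist $\varepsilon>0$ and an $h$-tolerant loop satisfying Assumption 1 with the following property. For some $\bar x\ne0$, $\lambda>1$ and $\Theta>2T$, the maximal solution of (2)–(3) from $(x,e,\tau)=(\bar x,0,0)$ is unique, its inter-transmission times alternate between $T$ and $\Theta-T$, and*
$$x(t+\Theta)=-\lambda x(t)\qquad\forall t\ge0.\tag{6}$$
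*A solution of this form continues to exist under all sufficiently small perturbations of $(A,B,C,T)$.* □

By homogeneity, $\bar x$ can be arbitrarily small, so even Lyapunov stability fails. The two results together give the exact limit.

**Corollary 1.** *Fix $\gamma>L\ge0$, $h>0$, $\sigma\in(0,1]$, $\iota=0$ and $T>0$. System (2)–(3) is GAS for every $\varepsilon>0$ and every $h$-tolerant loop satisfying Assumption 1 if and only if $T\le\mathcal T(\gamma,L)$.* □

The loops of Theorem 1 have many outputs and states. The failure of the true MASP as a waiting time is already visible in a familiar second-order system.

**Example 1.** Consider a damped mass under proportional control:
$$\dot x_1=x_2,\qquad\dot x_2=-dx_2-\hat y,\qquad y=x_1.$$
Here $G(s)=-1/(s^2+ds+1)$, and $\sup_\omega(\omega^2+9)|G(j\omega)|^2=(10+o(1))/d^2$ as $d\to0$. For small $d>0$, Assumption 1 thus holds with $L=0$, $\varepsilon=9$ and $\gamma=10/(3d)$. With $\sigma=1$ and $\iota=0$, the threshold is $|e|\le0.9d|y|$. We prove in the Appendix that the following hold for all sufficiently small $d$.

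- For every $h<2d$, the loop is asymptotically stable under every transmission sequence with intervals at most $h$.
- With $T=1.98d$, every maximal solution of (2)–(3) with $x(0)\ne0$, $e(0)=0$ and $\tau(0)=0$ grows exponentially. □

## V. Construction of the loop

Fix the data of Theorem 1, with $h\ge3T$ without loss of generality. We call *pattern $\Theta$* the sequence of transmission times $n\Theta$ and $n\Theta+T$, for integer $n$. Under this pattern, a continuous antiperiodic signal $f$ has sampling error $Ef:=\hat f-f$, and $\sup|Ef|\le2\sup|f|$.

The loop has three parts:

- A slow *core* is $h$-tolerant, but is unstable under the pattern.
- A *chain* of filters, each driven by the sampling error of the preceding output, produces signals that move during the short interval and are almost constant during the long one. Each stage amplifies them by a factor $\rho>1$. They raise the threshold so much that the error of the core goes unnoticed.
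- A last output ends the long interval at the required time.

No filter feeds back into the core, so the filters affect it only through the transmission times.

**Lemma 2** (core). *There exist $a>0$, $M_1>0$, $\Theta\ge\max\{3T,\pi/\gamma\}$ and $K_*\in(\frac12,1)$ such that the third-order loop*
$$y_0=-K\,\Pi\,\hat y_0,\qquad \Pi(s):=\frac{a^3(1-Ts)}{(s+a)^3},\qquad K\in[\tfrac12,1),$$
*has the following properties.*

*(a) It is $h$-tolerant and its closed-loop matrix is Hurwitz. The transfer function $G_0:=-K\Pi/(1+K\Pi)$ from $e_0$ to $y_0$ satisfies $\|G_0\|_\infty\le M_1$ and $\|sG_0\|_\infty\le\gamma/2$.*

*(b) For $\Theta'\ge\Theta$, its transition matrix over $[0,\Theta']$ under pattern $\Theta'$ has a simple eigenvalue $-\lambda(K,\Theta')<0$, with an eigenvector normalized by $y_0(0)=1$. Both are real analytic in $(K,\Theta')$ and have nonzero limits as $\Theta'\to\infty$. Moreover, $\lambda(K_*,\Theta)=1$ and $\lambda(K,\Theta)>1$ for $K>K_*$.*

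*(c) The resulting antiperiodic solution at $(K_*,\Theta)$ satisfies $\inf_k|\omega_k\,e_0[k]|>0$.* □

The next lemma is the only place where $T>\mathcal T(\gamma,L)$ is used.

**Lemma 3** (pulse). *There exist $\rho>1$ and $g>\ell\ge0$ with $\rho g<\gamma$ and $\rho\ell\le L$, the last inequality being strict if $L>0$, and real functions $p,z$ vanishing outside $[0,T]$, such that $z\in C^\infty(\mathbb R)$ and*
$$\dot p=\ell p+z\ \text{ on }[0,T],\qquad p(0)=0,\qquad p(T)=2,$$
$$|\tilde z(\omega)|\le g|\tilde p(\omega)|\quad\forall\omega\in\mathbb R,\qquad\inf_\omega\,(1+|\omega|)|\tilde p(\omega)|>0.$$
□

**Lemma 4** (interpolation). *Let $r_{-k}=\overline{r_k}$, $\sum_kk^2|r_k|<\infty$ and $\eta>0$. There is a filter $R$, with $R(s)=O(s^{-4})$ at infinity, such that*
$$\begin{gathered}\sum_k\omega_k^2|R(j\omega_k)-r_k|\le\eta,\qquad \sup_{|\omega|\le\omega_1/2}|\omega R(j\omega)|\le\eta,\\ \|R\|_\infty\le\sup_k|r_k|+\eta,\qquad\|sR\|_\infty\le\sup_k|\omega_kr_k|+\eta.\end{gathered}$$
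□

We now define the loop. Restrict $p$ and $z$ to $[0,T)$, set them to zero on $[T,\Theta)$, and extend them antiperiodically. Then $|z[k]/p[k]|\le g$, and this ratio decays faster than any power of $k$.

Let $b$ be the Lipschitz antiperiodic function equal to $1-p$ on $[0,T)$ and to $-1$ on $[T,\Theta]$. It satisfies
$$Eb=p,\qquad\dot b=-\ell p-z\ \text{ a.e.},\qquad b[k]=O(k^{-2}).\tag{7}$$
Also let $w(t):=\cos(\omega_1(t-T/2))$.

By (7) and Lemma 2(c), we can fix $q>0$ such that $q\sup_k|\omega_kb[k]/e_0[k]|\le\gamma/4$. Let $\Lambda(s):=\nu^3/(s+\nu)^3$, where $\nu>0$ is so small that
$$\gamma_1:=\rho g+2\rho\ell\,|\Lambda(j\omega_1/2)|<\gamma.$$
For $\eta\in(0,T)$, let $F_{\rm in}$, $R$ and $F_{\rm out}$ be given by Lemma 4 for the respective data
$$q\,\tilde\phi_\eta(\omega_k)\frac{b[k]}{e_0[k]},\qquad-\frac{\rho}{j\omega_k}\Big(\frac{z[k]}{p[k]}+\ell\Lambda(j\omega_k)\Big),\qquad\frac{w[k]}{p[k]}.\tag{8}$$
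Each sequence is conjugate symmetric and $O(k^{-4})$, as required. Set
$$F(s):=R(s)-\rho\ell\,\frac{1-\Lambda(s)}s,\qquad\Delta(s):=sF(s)+\rho\ell=sR(s)+\rho\ell\Lambda(s).$$
Since $\Lambda(0)=1$, $F$ is a filter.

For $N\ge2$ and $c>0$, the loop has outputs $y_0,\dots,y_{N+1}$ and errors $e_i=\hat y_i-y_i$, related by
$$\begin{aligned}y_0&=G_0e_0,& y_1&=F_{\rm in}e_0,\\ y_{i+1}&=Fe_i\quad(1\le i<N),\qquad& y_{N+1}&=c\,F_{\rm out}e_N.\end{aligned}\tag{9}$$
Its state consists of the states of the core and of the filters, whose state matrices we denote by $A_1,\dots,A_{N+1}$. We place the factor $c$ in the last row of $C$. Since $e_{N+1}$ drives nothing, the state trajectory under a prescribed transmission sequence does not depend on $c$.

The proof of Theorem 1 selects the remaining parameters in the order $\varepsilon$, $N$, $\eta$, $K$, $c$.

## VI. State feedback controllers

When $C=I$ and Assumption 1 holds, the triggering condition without a waiting time already stabilizes the loop, with a positive minimum inter-transmission time [2]. In [1, Corollary 1], the waiting time is added to tune that minimum. The next result shows that two implementations that work separately can then fail in combination.

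**Theorem 2.** *Let $\gamma>L>0$, $T>\mathcal T(\gamma,L)$, $h>0$, $\sigma\in(0,1]$ and $\iota\in\{0,1\}$. Then the conclusions of Theorem 1 hold for a loop with $C=I$.* □

The restriction $L>0$ is necessary, because $C=I$ and $L=0$ force $B=0$.

## VII. Conclusion

For $\gamma>L\ge0$, the value $\mathcal T(\gamma,L)$ is the exact limit on the waiting time that these two constants guarantee for the rule of [1]. This remains true among linear loops for which it underestimates the MASP by an arbitrarily large factor. A longer waiting time therefore requires information beyond $h$-tolerance, such as the joint conditions of [8], [9].

The result is a worst-case statement. The construction chooses a small $\varepsilon$ and places no bound on the order of the loop, so better bounds that use these quantities are not excluded. Theorems 1 and 2 give a line of divergent initial states, and we do not claim that it attracts other solutions. We have not treated dynamic triggering rules or the nonlinear range $\gamma\le L$.

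## Appendix

**Proof of Proposition 1.** Since (4) is strict, it holds with some $\gamma'\in(L,\gamma)$. Replacing $(\gamma,\sigma)$ by $(\gamma',\sigma')$, where $\sigma':=\sigma\gamma'^2/\gamma^2<1$, leaves the sets (3) unchanged. The function (5) is strictly decreasing in $\gamma$, so $T<\mathcal T(\gamma',L)$. If $L=0$, continuity allows us to replace it by a small positive number.

For $\iota=0$, apply [1, Theorem 1] with $\delta(y)=\sigma'\varepsilon|y|^2$. For $\iota=1$ and $C=I$, apply [1, Corollary 1] with $\alpha(|x|)=\delta(x)=\varepsilon|x|^2/2$. □

**Proof of Lemma 2.** Let $(A_0,B_0,C_0)$ be a minimal realization of $\Pi$. Then $A_0$ is Hurwitz and $C_0B_0=0$.

*(a)* In the variable $s'=s/a$,
$$G_0=\frac{-K(1-aTs')}{s'^3+3s'^2+(3-KaT)s'+1+K}.$$
For $(K,aT)\in[\frac12,1]\times[0,1]$ the denominator is Hurwitz, because $3(3-KaT)>1+K$. By compactness, $\|G_0\|_\infty\le M_1$ and $\|sG_0\|_\infty\le M_1a$ for an absolute constant $M_1$. Fix $a$ such that $aT\le1$ and $M_1a\le\min\{\gamma/2,1/(3h)\}$.

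Lemma 1 gives a positive definite quadratic form $V$ and $\alpha\in(0,1/h]$ such that
$$\dot V\le-\alpha V-\dot y_0^2+e_0^2/(4h^2).$$
If $t\in[t_i,t_{i+1}]$ and $t_{i+1}-t_i\le h$, the Cauchy–Schwarz inequality gives $\int_{t_i}^te_0^2\le h^2\int_{t_i}^t\dot y_0^2$. Since $\mathrm e^{\alpha h}<4$, it follows that $\mathrm e^{\alpha t}V(t)\le\mathrm e^{\alpha t_i}V(t_i)$. This proves uniform exponential stability for intervals at most $h$.

It remains to treat constant periods $\bar h>h\ge3T$. The step response $\chi$ of $\Pi$ satisfies $\chi(\infty)=1$ and
$$\chi(t)=\mathrm e^{-at}\Big(\sum_{n\ge3}\frac{(at)^n}{n!}-\frac{a^3Tt^2}2\Big),\qquad\dot\chi(t)=a^3t\,\mathrm e^{-at}\Big(\frac{(1+aT)t}2-T\Big).$$
Thus $\chi>0$ and $\dot\chi>0$ on $[3T,\infty)$, while $-\frac13\le\chi(T)<0$. In particular, the numbers $\chi_n:=\chi(n\bar h)-\chi((n-1)\bar h)$, $n\ge1$, are positive and sum to one.

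The transition matrix over an inter-transmission interval of length $t$ is
$$\Phi(t):=\mathrm e^{A_0t}-K\int_0^t\mathrm e^{A_0r}dr\,B_0C_0.$$
For $|\xi|\ge1$ and $K<1$,
$$\det(\xi I-\Phi(\bar h))=\det(\xi I-\mathrm e^{A_0\bar h})\Big(1+K\sum_{n\ge1}\chi_n\xi^{-n}\Big)\ne0.$$
Hence $\Phi(\bar h)$ is Schur.

*(b)* Put $v:=-A_0^{-1}B_0$, so that $C_0v=1$ and $C_0\mathrm e^{A_0t}v=1-\chi(t)$. As $\Theta'\to\infty$, uniformly for $K\in[\frac12,1]$,
$$\Phi(\Theta'-T)\Phi(T)\to-KvC_0\Phi(T).$$
The limit has rank one. Its nonzero eigenvalue has eigenvector $v$ and equals $-\lambda_\infty(K)$, where
$$\lambda_\infty(K)=KC_0\Phi(T)v=K\big(1+(1+K)|\chi(T)|\big).$$
We have $\lambda_\infty(\frac12)\le\frac34$ and $\lambda_\infty(1)>1$.

For $\Theta$ large and all $\Theta'\ge\Theta$, this eigenvalue therefore persists as a simple real eigenvalue $-\lambda(K,\Theta')$. It is analytic, as is its normalized eigenvector, which is close to $v$. We may also assume that $\lambda(\frac12,\Theta)<1<\lambda(1,\Theta)$, and that the corresponding solutions have $y_0(T)>0$. Let $K_*$ be the largest $K\in[\frac12,1]$ with $\lambda(K,\Theta)=1$.

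*(c)* The signal $\hat y_0$ equals $1$ on $[0,T)$ and $y_T:=y_0(T)>0$ on $[T,\Theta)$. Hence
$$\Theta|\omega_k\hat y_0[k]|=\big|1+y_T+(y_T-1)\mathrm e^{-j\omega_kT}\big|\ge2\min\{1,y_T\}.$$
The claim follows from $\hat y_0[k]=(1+G_0(j\omega_k))e_0[k]$ and $\|G_0\|_\infty\le M_1$. □

**Proof of Lemma 3.** Let $\rho_*:=T/\mathcal T(\gamma,L)>1$ and $(g_*,\ell):=(\gamma,L)/\rho_*$. Then $\mathcal T(g_*,\ell)=T$. With $\Omega:=\sqrt{g_*^2-\ell^2}$, this means that $\Omega T\in(0,\pi/2]$, $\ell=g_*\cos\Omega T$ and $\Omega=g_*\sin\Omega T$. Define, on $[0,T]$ and with value zero elsewhere,
$$p_*(t):=\sin\Omega t,\qquad z_*(t):=\dot p_*(t)-\ell p_*(t)=g_*p_*(T-t).$$
The reflection identity gives $|\tilde z_*|=g_*|\tilde p_*|$ at every frequency.

Integration by parts yields
$$j\omega\tilde p_*(\omega)=\int_0^T\dot p_*(t)\mathrm e^{-j\omega t}dt-p_*(T)\mathrm e^{-j\omega T}.$$
Since $\dot p_*>0$ on $(0,T)$, the integral has modulus less than $p_*(T)$ for $\omega\ne0$. It tends to zero as $|\omega|\to\infty$. Also $\tilde p_*(0)>0$. Therefore
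$$\inf_\omega(1+|\omega|)|\tilde p_*(\omega)|>0.\tag{10}$$

We now smooth $z_*$. Let $z^\flat_\eta:=\max\{z_*-z_*(T-\eta),0\}$, which is supported in $[0,T-\eta]$, and let $z_\eta:=\phi_\eta*z_\eta^\flat$. Let $p_\eta$ solve $\dot p_\eta=\ell p_\eta+z_\eta$ on $[0,T]$ with $p_\eta(0)=0$, and vanish elsewhere.

As $\eta\to0$, $z_\eta^\flat-z_*$ tends to zero both in $L^1$ and in total variation on $\mathbb R$. The same holds for $p_\eta-p_*$, because $z_\eta\to z_*$ in $L^1$. For compactly supported $f$ we have $(1+|\omega|)|\tilde f(\omega)|\le\|f\|_{L^1}+\mathrm{TV}(f)$. With (10), this gives, uniformly in $\omega$,
$$|\tilde z_\eta|\le|\tilde z^\flat_\eta|\le(g_*+o(1))|\tilde p_*|,\qquad|\tilde p_\eta|\ge(1-o(1))|\tilde p_*|.$$
Choose $\rho\in(1,\rho_*)$ and $g\in(g_*,\gamma/\rho)$. For small $\eta$, the pair $(p,z):=2(p_\eta,z_\eta)/p_\eta(T)$ has the required properties. □

**Proof of Lemma 4.** Choose $n$ such that $\sum_{|k|>n}\omega_k^2|r_k|\le\eta/2$. For $\kappa\in(0,1)$, put
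$$R(s):=\sum_{|k|\le n}r_k\Big(\frac{\kappa}{s-j\omega_k+\kappa}\Big)^4.$$
This function is real rational and stable. On the imaginary axis, the factor multiplying $r_k$ has modulus at most one, and it equals one at $j\omega_k$. For $|\omega-\omega_k|\ge\sqrt\kappa$, its modulus is at most $M\kappa^2/(1+|\omega|)^4$, where $M$ does not depend on $\kappa$ or $\omega$.

For small $\kappa$, the intervals $|\omega-\omega_k|<\sqrt\kappa$ are pairwise disjoint and do not meet $[-\omega_1/2,\omega_1/2]$. All four estimates follow by taking $\kappa$ small enough. □

**Proof of Theorem 1.** We allow both values of $\iota$, for use in Theorem 2.

*Step 1: tolerance.* The matrix $A$ of (9) is block diagonal and Hurwitz. The matrix $A-BC$ is block triangular, with Hurwitz diagonal blocks $A_0,\dots,A_{N+1}$.

If the transmission intervals are at most $\bar h$, then $|e_i(t)|$ is at most twice the maximum of $|y_i|$ on $[\max\{0,t-\bar h\},t]$. Exponential decay thus passes from the core to each filter in turn. By Lemma 2(a), the loop is $h$-tolerant for all $K\in[\frac12,1)$.

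*Step 2: Assumption 1.* The only possibly nonzero entries of $CB=\lim_{s\to\infty}sG(s)$ are $-\rho\ell$, in positions $(i+1,i)$ for $1\le i<N$. Hence $|CB|=\rho\ell\le L$.

Lemma 4 and (8) give $|\Delta(j\omega)|\le\rho\ell+\eta$ for $|\omega|\le\omega_1/2$, and $|\Delta(j\omega)|\le\gamma_1+\eta$ elsewhere. Fix $\gamma_2\in(\gamma_1,\gamma)$. For all small $\eta$,
$$\|\Delta\|_\infty\le\gamma_2,\qquad\|sF_{\rm in}\|_\infty\le\gamma/2.$$
Moreover, the $H_\infty$ norms of $G_0$, $F_{\rm in}$, $F$, $F_{\rm out}$ and $sF_{\rm out}$ are bounded by a constant $M_2$ that does not depend on $\eta$, $N$ or $K$.

Each row of the matrix in (4) has at most one nonzero entry, so its columns are orthogonal at every frequency. The squared norm of each column is bounded by one of
$$\gamma^2/2+2\varepsilon M_2^2,\qquad\gamma_2^2+\varepsilon M_2^2,\qquad c^2(1+\varepsilon)M_2^2.$$
Put $S:=1/(1-\rho^{-2})$ and $c_{\max}:=2\sqrt{\varepsilon S}/\gamma$. Fix $\varepsilon\in(0,\gamma^2)$ so small that $c_{\max}\le1$ and all three bounds are below $\gamma^2$ for $c\le c_{\max}$. Then Assumption 1 holds for every $N$, every small $\eta$, every $K\in[\frac12,1)$ and every $c\in(0,c_{\max}]$. It is essential that $\varepsilon$ does not depend on $N$.

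*Step 3: an antiperiodic solution.* Take $K=K_*$ and impose pattern $\Theta$. Extend the solution of Lemma 2(c) to the whole loop by taking the antiperiodic response of each filter in turn. The components of $\zeta:=CAx=\dot y-CBe$ are
$$\zeta_0=\dot y_0,\qquad\zeta_1=\dot y_1,\qquad\zeta_{i+1}=\Delta e_i\quad(1\le i<N),\qquad\zeta_{N+1}=\dot y_{N+1}.$$
We fix $N$ and let $\eta\to0$.

By (1) and (8), $y_1-q\phi_\eta*b\to0$ in $C^2$. Thus $y_1\to qb$ and $e_1\to qp$ uniformly, and $\sup|\zeta_1|\le q\sup|\dot b|+o(1)$. Since $\phi_\eta*b=-1$ on $[2T,\Theta]$, we also have $y_1\to-q$ in $C^2$ on that interval.

Suppose that $e_i\to q\rho^{i-1}p$ uniformly, where $1\le i<N$. Lemma 4 and (8) give
$$\sum_k|\omega_k|\,\Big|\Delta(j\omega_k)+\rho\frac{z[k]}{p[k]}\Big|\le\eta.$$
As $z[k]/p[k]$ decays rapidly, (1) shows that $\zeta_{i+1}\to-q\rho^iz$ in $C^1$. Consequently,
$$\dot y_{i+1}=\zeta_{i+1}-\rho\ell e_i\to-q\rho^i(z+\ell p)=q\rho^i\dot b$$
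uniformly between transmissions. Antiperiodicity gives $2y_{i+1}(t)=-\int_t^{t+\Theta}\dot y_{i+1}$. Hence $y_{i+1}\to q\rho^ib$ and, by (7), $e_{i+1}\to q\rho^ip$, both uniformly.

By induction, $e_N\to mp$, where $m:=q\rho^{N-1}$. Finally, (1) and (8) give $y_{N+1}\to cmw$ in $C^2$.

*Step 4: the triggering function.* Let $\Psi_c(t)$ be the value of $\Psi$ along this solution. Values at $T$ and $\Theta$ are taken just before the transmission. Put $w_0:=w(0)=w(T)$ and
$$Q(u):=\gamma^2(w_0-u)^2-\sigma\big(\varepsilon u^2+\iota\omega_1^2(1-u^2)\big).$$

On $[2T,\Theta]$ we have $b=-1$ and $p=z=0$. In the limit $\eta\to0$, the outputs $1,\dots,N$ therefore contribute $-\sigma\varepsilon m^2\sum_{i=0}^{N-1}\rho^{-2i}$ to $\Psi_c$, and the last output contributes $c^2m^2Q(w(t))$. The contribution of the core does not depend on $N$ or $\eta$, whereas $m\to\infty$ with $N$. Letting first $\eta\to0$ and then $N\to\infty$, we obtain
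$$m^{-2}\Psi_c(t)\to c^2Q(w(t))-\sigma\varepsilon S\quad\text{in }C^1[2T,\Theta].\tag{11}$$

Just before $T$ we have $p=2$, $b=-1$, $z=0$ and $Ew=0$, while $\zeta_1$ stays bounded. In the same iterated limit,
$$m^{-2}\Psi_c(T)\to(4\gamma^2-\sigma\varepsilon)S+c^2Q(w_0).\tag{12}$$
Both limits are uniform in $c\in(0,1]$.

Since $\Theta\ge\max\{3T,\pi/\gamma\}$, we have $w_0^2\ge\frac34$ and $\omega_1\le\gamma$. Together with $\varepsilon<\gamma^2$, this shows that $Q$ is convex and that
$$-\gamma^2\le Q(w_0)<0,\qquad Q(-w_0)\ge2\gamma^2.$$
The limit in (12) is thus at least $2\gamma^2$. Convexity gives $Q(u)<Q(-w_0)$ for $u\in(-w_0,w_0]$, and $Q'(-w_0)<0$.

On $[T,\Theta]$, the function $w$ decreases from $w_0$ to $-w_0$ with $\dot w<0$. Hence $Q(w(t))$ attains its maximum over $[2T,\Theta]$ only at $\Theta$, and its derivative is positive on some interval $[\bar t,\Theta]$ with $2T<\bar t<\Theta$.

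Put $c_*:=\sqrt{\sigma\varepsilon S/Q(-w_0)}$ and $J:=[c_*/2,2c_*]\subset(0,c_{\max}]$. By (11) and (12), we can fix $N$ large and then $\eta$ small so that, for all $c\in J$,
$$\begin{gathered}\Psi_c(T)>0,\qquad\Psi_c<\Psi_c(\Theta)\ \text{ on }[2T,\bar t\,],\qquad\dot\Psi_c>0\ \text{ on }[\bar t,\Theta],\\ \Psi_{c_*/2}(\Theta)<0<\Psi_{2c_*}(\Theta).\end{gathered}\tag{13}$$
The filters are now fixed.

*Step 5: growth.* The transition matrix of the whole loop under pattern $\Theta$ is block triangular. Its diagonal blocks are the transition matrix of the core and the Schur matrices $\mathrm e^{A_i\Theta}$, $i\ge1$. At $K=K_*$, the number $-1$ is therefore a simple eigenvalue, and the initial state of Step 3 is an eigenvector.

This eigenvalue and its normalized eigenvector depend continuously on $K$. Fix $K\in(K_*,1)$ so close to $K_*$ that the strict inequalities (13) hold along the solution from the new eigenvector $\bar x$. This solution satisfies (6), with $\lambda=\lambda(K,\Theta)>1$.

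By (13), there is a value $\bar c$ in the interior of $J$ with $\Psi_{\bar c}(\Theta)=0$. For $c=\bar c$,
$$\Psi_c(T)>0,\qquad\Psi_c<0\ \text{ on }[2T,\Theta),\qquad\Psi_c(\Theta)=0<\dot\Psi_c(\Theta).\tag{14}$$
Now consider (2)–(3) from $(\bar x,0,0)$. No jump is possible before $T$, and the first inequality in (14) forces a jump at $T$. The clock prevents another jump before $2T$, and the second inequality prevents one on $[2T,\Theta)$. The last condition forces a jump at $\Theta$, after which the state is $(-\lambda\bar x,0,0)$. Since $\Psi$ is a quadratic form, the argument repeats. This proves every claim except persistence.

*Step 6: persistence.* We adjust $c$ slightly so that the equation determining $\Theta$ has a simple root. For $\Theta'\ge\Theta$, consider the solution under pattern $\Theta'$ that starts from the eigenvector for $-\lambda(K,\Theta')$ with $y_0(0)=1$. The value of $\Psi$ just before $\Theta'$ has the form
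$$\Gamma(\Theta',c)=\Gamma_0(\Theta')+c^2\Gamma_1(\Theta').$$
By Lemma 2(b) and Cramer's rule, $\Gamma_0$ and $\Gamma_1$ are quotients of real analytic functions on $[\Theta,\infty)$. Their denominators vanish only if $-\lambda(K,\Theta')$ is an eigenvalue of some $\mathrm e^{A_i\Theta'}$, $i\ge1$. This happens neither near $\Theta$ nor for large $\Theta'$. By (13), $\Gamma_1(\Theta)>0$.

Let $\Theta'\to\infty$. Since $A-BC$ is Hurwitz, the transition matrix converges, and so does the eigenvector. The pair $(x,e)$ just before $\Theta'$ then converges to a pair with $x\ne0$ and $Ax+Be=0$. Inequality (4) at $s=0$ shows that $\Psi>0$ at such a pair. Thus $\Gamma(\cdot,\bar c)$ is not identically zero.

Since $\Gamma(\Theta,\bar c)=0$, analyticity implies that $-\Gamma_0/\Gamma_1$ is not constant near $\Theta$. Choose $\Theta'>\Theta$, close to $\Theta$, at which its derivative is nonzero, and set $c^2:=-\Gamma_0(\Theta')/\Gamma_1(\Theta')$. By continuity, $c\in J$, the eigenvalue is still simple, $\lambda>1$, and (14) holds with $\Theta'$ in place of $\Theta$. In addition, $\partial\Gamma/\partial\Theta'\ne0$.

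We take this loop, with cycle length $\Theta'$, as the final one. Under a small perturbation of $(A,B,C,T)$, the simple eigenvalue remains real and less than $-1$. The implicit function theorem provides a nearby cycle length for which the equality in (14) holds. The inequalities in (14) persist because the crossing is transversal. The argument of Step 5 then applies. □

**Proof of Theorem 2.** Follow the preceding proof until $K$ has been fixed in Step 5. The matrix $C$ has full row rank, and its row space does not depend on $c$. Choose $C'$ such that, for $\theta>0$, the matrix
$$C_\theta:=\begin{pmatrix}C\\ \theta C'\end{pmatrix}$$
is square and invertible. Replace $C$ by $C_\theta$ and $B$ by $(B\ \ 0)$.

The state trajectories under prescribed transmission sequences do not change, so the loop remains $h$-tolerant. As $\theta\to0$, the quantity $|CB|$, the norm in (4), and the functions in (13) converge to their previous values, uniformly in $c\in J$. Since $\rho\ell<L$, Assumption 1 and (13) hold for small $\theta$. The rest of Step 5 and Step 6 apply unchanged. In the coordinates $C_\theta x$, the output matrix is the identity. □

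**Proof of the claims in Example 1.** Between transmissions, $\dot e=-x_2$, and the derivative of $|x|^2-e^2$ is $-2dx_2^2$. Hence, for $t\in[t_i,t_{i+1})$,
$$|x(t)|^2-|x(t_i)|^2=e(t)^2-2d\int_{t_i}^tx_2^2.\tag{15}$$

Suppose that all intervals are at most $h<2d$. Then $e(t)^2\le h\int_{t_i}^tx_2^2$, and so
$$|x(t)|^2+(2d-h)\int_0^tx_2^2\le|x(0)|^2.$$
Thus the origin is stable, and $x_2$ and $e$ are square integrable. Since $A$ is Hurwitz, $x(t)\to0$.

Now consider (2)–(3) with $T=1.98d$, $|x(0)|=1$, $e(0)=0$ and $\tau(0)=0$. All estimates below are uniform in $x(0)$. At each time, either $\tau\le1.98d$ or $|e|\le0.9d|x_1|$. Hence $|e(t)|\le2d\max_{[0,t]}|x|$. By Gronwall's inequality, on $[0,4]$ and for some $\varphi$,
$$e=O(d),\qquad x(t)=(\cos(t+\varphi),-\sin(t+\varphi))+O(d).$$
The oscillation of a unit sinusoid on an interval of length $r\le4$ is at least a positive constant times $r^2$. The inter-transmission intervals in $[0,4]$ therefore have length $O(\sqrt d)$. In particular, the first transmission time $t_n\ge\pi$ equals $\pi+O(\sqrt d)$.

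For $i<n$, let $\epsilon_i$ be the value of $|e|$ just before $t_{i+1}$. Integrating $\dot e=-x_2$ gives
$$\epsilon_i=(t_{i+1}-t_i)\big(|x_2(t_i)|+O(\sqrt d)\big).$$
The jump condition and $t_{i+1}-t_i\ge T$ give
$$\epsilon_i\ge d\big(\max\{0.9|x_1(t_i)|,\,1.98|x_2(t_i)|\}-O(\sqrt d)\big).$$
Multiplying these relations and summing, we obtain a Riemann sum. It yields $\sum_{i<n}\epsilon_i^2\ge d(\mathcal I-O(\sqrt d))$, where
$$\begin{aligned}\mathcal I&:=\int_0^\pi|\sin t|\max\{0.9|\cos t|,\,1.98|\sin t|\}\,dt\\&=0.99\pi+0.9\Big(1-2.2\arctan\frac1{2.2}\Big).\end{aligned}$$
The inequality $\arctan u\le u-u^3/3+u^5/5$, for $u\ge0$, shows that the last bracket exceeds $0.06$. Thus $\mathcal I>\pi+0.022$.

Since $2d\int_0^{t_n}x_2^2=d(\pi+O(\sqrt d))$, summing (15) gives $|x(t_n)|^2\ge1+0.02d$ for small $d$, with $t_n\le4$. By homogeneity, the estimate can be repeated from $t_n$, which proves exponential growth. □
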